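# Geometric Power Levels of Pareto-Optimal Inputs for Single-Antenna Integrated Sensing and Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an integrated sensing and communications (ISAC) system with one transmit antenna, a fixed Gaussian communication channel and an average power constraint, where sensing is measured by the Miller–Chang Cramér–Rao bound (CRB). Between the ends of the CRB-Rate boundary, the optimal power distribution is known to be discrete, with infinitely many mass points near the communication-optimal end. We determine the asymptotic locations and probabilities of these points. Whenever there are infinitely many, the $k$th amplitude equals $Cq^k+O(\sqrt k)$, and its probability decays doubly exponentially in $k$. The ratio $q>1$ solves $q^m(1+q)=2\gamma/(\gamma-\nu)$, where $\gamma$ is the channel gain, $\nu$ is the multiplier of the power constraint, and $m\ge0$ is an integer. Without prior information and for block length at least two, $m=0$. With prior information, every positive $m$ occurs in some system. At each boundary point with infinite support, coming within $\delta$ of the optimum takes $\log\log(1/\delta)/(2\log q)+O(1)$ power levels. The Gaussian end point needs at least order $\log(1/\delta)/\log\log(1/\delta)$.

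## I. Introduction

ISAC asks one waveform to carry a message and to probe a target. The message needs a random waveform, while the estimator works best with steady energy. Xiong et al. [2] formalized this conflict through the CRB-Rate region and described its two corners. The inputs that achieve the boundary between the corners have been harder to describe.

Wang [1] studied them for one transmit antenna. Under an average power constraint, the optimal waveform is uniform in direction. Its power is discrete, except at the communication-optimal point, where the waveform is Gaussian. On a whole interval of preferences next to that point there are infinitely many power levels, but their locations and probabilities were left undetermined. Khan [3] has since found the multi-antenna boundary to second order in the block length, under a regularity condition. That expansion does not locate the mass points at a fixed length.

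The underlying problem is a Gaussian channel whose input cost is quadratic plus a term that vanishes at infinity. Fahs and Abou-Faycal [4] showed that subquadratic costs give unbounded support and superquadratic costs give bounded support, so this is the borderline case. Under a peak constraint the support is finite [5], [6], and its asymptotic size for the scalar channel was recently found [7], [8]. We know of no corresponding result for the infinite supports in [1].

Since the sensing loss vanishes at high power, one might expect the outer levels to be closely spaced and to imitate a Gaussian input. We prove that this never happens, however small the weight on sensing. The paper is organized as follows.

- Section II gives the model.
- Section III states the results, all for boundary points with infinite support.
  - The amplitudes are asymptotically geometric, with a ratio fixed by the multiplier and one integer (Theorem 1).
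  - The loss from using only $K$ levels is doubly exponentially small in $K$, with a matching converse (Theorem 2).
  - For block length at least two, the integer is zero when prior information is absent or sufficiently weak. In general it can take any value (Theorem 3).
- Section IV treats angle-of-arrival estimation, and Section V concludes.

Three ideas come from earlier work. Counting sign changes by total positivity [9] was applied to optimal inputs in [6], [7]. Lemma 2 is modeled on Kolmogorov's comparison theorem [10]. Testing the optimality condition against a localized weight was used for the peak constraint in [7], [11].

*Notations:* Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $*$ is convolution. We identify $\mathbb C^N$ with $\mathbb R^{2N}$, and $e_1$ is the first coordinate vector. On $\mathbb R^d$, $g_t(x)=(\pi t)^{-d/2}e^{-|x|^2/t}$. Radial functions are also written as functions of the radius. Positive constants $c,C$ may change between occurrences and may depend on the system and the boundary point.

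## II. System Setup

### A. Measurement Model

The transmitter sends $X\in\mathbb C^N$ subject to $\mathbb E|X|^2\le B$. After matched filtering, the communication receiver observes
$$Y=\sqrt\gamma\,X+Z,\qquad Z\sim\mathcal{CN}(0,I_N),$$
where $\gamma>0$ is fixed and known. The sensing receiver knows $X$ and estimates a parameter from its echo in Gaussian noise.

### B. ISAC Performance Metric

By [1, Proposition 1], the weighted Bayesian CRB of a waveform $x$ depends only on $s=|x|^2$. Up to an additive constant it equals
$$\phi(s)=\sum_{j=1}^L\frac{\lambda_j}{s+a_j},\qquad L\ge1,\quad\lambda_j>0. \tag{1}$$
Here $a_j>0$ is the reciprocal of the sensing information gain of mode $j$. We also allow $a_j=0$. If all $a_j$ vanish, then $\phi(s)=\lambda/s$ is the CRB without prior information.

The Miller–Chang metric is the mean of $\phi$. The boundary is traced by maximizing
$$\mathcal F[P]=I(X;Y)-b\,\mathbb E\phi(|X|^2),\qquad b>0, \tag{2}$$
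over feasible laws $P$ of $X$. In the notation of [1], $b=-\beta(\alpha)$, so (2) covers every preference $\alpha\in(0,1)$.

## III. Main Theoretical Results

We start from the optimality conditions.

**Proposition 1.** Problem (2) has a unique maximizer $P^\star$. It is isotropic, and its power distribution has locally finite support. It is characterized by $\mathbb E|X|^2=B$ and the existence of $\nu>0$ and $c_0\in\mathbb R$ such that
$$\ell(x):=b\phi(|x|^2)+\nu|x|^2+c_0-D(P_{Y|X=x}\|P_Y)\ge0, \tag{3}$$
with equality on the support. There are infinitely many power levels if and only if $\nu<\gamma$.

*Proof:* Apart from $\nu>0$ and the last sentence, this is in [1, Section III]. The arguments there also apply when some $a_j=0$, since $\phi$ is then lower semicontinuous and $\ell\to\infty$ at the origin. See Appendix A for the rest. ∎

### A. Locations and Probabilities

Let $s_1<s_2<\cdots$ be the power levels of $P^\star$, and let $p_k$ be their probabilities.

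**Theorem 1 (Geometric law).** Let $N\ge1$ and $b>0$, let $\phi$ have the form (1), and suppose that there are infinitely many levels. Then there are an integer $m\ge0$, a number $q>1$ and a constant $C_*>0$ such that
$$q^m(1+q)=\frac{2\gamma}{\gamma-\nu}, \tag{4}$$
$$\sqrt{s_k}=C_*q^k+O(\sqrt k), \tag{5}$$
$$\log\frac1{p_k}=\gamma\Big(\frac{2q^{m+1}}{1+q}-1\Big)s_k+O\big(\sqrt{k s_k}\big). \tag{6}$$

*Proof:* See Appendices B–D. ∎

We call $m$ the *index* of $P^\star$.

**Remark 1.** Put $\varepsilon=1-\nu/\gamma$. In (3), a shell of radius $r$ is felt most strongly at radius $r/\varepsilon$. A gap between shells therefore creates a longer gap farther out. Appendix B proves this for gaps of bounded length. Appendix C excludes a tail in which the gaps shrink to zero. Appendix D follows long gaps until they settle into a geometric sequence.

### B. The Number of Levels Needed

Let $\Delta_K$ be the infimum of $\mathcal F[P^\star]-\mathcal F[P]$ over feasible inputs whose power takes at most $K$ values.

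**Theorem 2 (Doubly exponential approximation).** Under the assumptions of Theorem 1, for all large $K$,
$$\exp(-Cq^{2K})\le\Delta_K\le\exp(-cq^{2K}).$$
Hence, as $\delta\to0$, the least $K$ with $\Delta_K\le\delta$ is
$$\frac{\log\log(1/\delta)}{2\log q}+O(1).$$
At the Gaussian end point $b=0$, in contrast, $\Delta_K\ge\exp(-CK\log K)$ for $K\ge2$.

*Proof:* See Appendix E. ∎

**Remark 2.** The problem without sensing is the radial analogue of the constellation-size problem of Wu and Verdú [12]. Theorem 2 shows that a positive sensing weight changes the order of the answer, even though the optimal input converges weakly to the Gaussian as that weight vanishes.

### C. The Index

**Theorem 3 (Values of the index).**

1. Let $N\ge2$ and $\phi(s)=\lambda/s$. If there are infinitely many levels, then $m=0$. Thus
$$q=\frac{\gamma+\nu}{\gamma-\nu},\qquad \log\frac1{p_k}=\nu s_k+O\big(\sqrt{ks_k}\big).$$
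2. In the situation of part 1, fix $N,\gamma,B,b$ and positive $\lambda_j$ with sum $\lambda$. For all sufficiently small $a_j$, the optimal input for (1) also has infinitely many levels and index zero.
3. For every $N\ge1$ and $m\ge1$, there are $\gamma,B,b$ and a loss (1), with $L=m+1$ and all $a_j>0$, whose optimal input has index $m$.

*Proof:* See Appendix F. ∎

**Remark 3.** By part 3, no value of $m$ can be removed from Theorem 1. We do not have a rule that gives the index for an arbitrary prior.

## IV. Case Study on Angle-of-Arrival Estimation

The angle-of-arrival example in [1] has one sensing mode, with $N=4$, $\gamma=2$ and $B=28$. It is shown there to have infinitely many levels for $\alpha$ above about $0.671$, so Theorems 1 and 2 apply throughout that range.

The optimal value is concave in $B$, with supergradient $\nu$. It tends to $N\log(1+\gamma B/N)$ as $b\to0$ whenever Gaussian inputs have finite distortion. This covers the present example, and also $\phi=\lambda/s$ with $N\ge2$. Therefore
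$$\nu\to\frac{\gamma}{1+\gamma B/N}<\gamma .$$
In the example, the right side of (4) tends to $15/7$. The admissible ratios for $m=0,1,2$ tend to $8/7$, about $1.047$ and about $1.028$. The first corresponds to power steps of about $1.16$ dB.

These statements concern the tail. They are compatible with the increasingly dense levels that [1] observes on a bounded grid as $\alpha\to1$.

## V. Conclusion

For single-antenna CRB-Rate optimization under an average power constraint, every optimal input between the two corners has either finitely many power levels or an asymptotically geometric sequence of them. In the second case, the ratio also determines how many levels are needed for a given accuracy.

Three questions remain. The first is whether positive indices are exceptional in parameter space. The second is whether a single sensing mode always gives index zero. The third is where the geometric regime begins as $b\to0$.

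## Appendix A: Normalization and Basic Estimates

Rescale $X$ so that $\gamma=1$. This preserves the form (1). Put $\varepsilon=1-\nu$ and $r_k=\sqrt{s_k}$. We often use
$$g_t*e^{-\zeta|\cdot|^2}(x)=(1+t\zeta)^{-N}e^{-\zeta|x|^2/(1+t\zeta)}. \tag{A.1}$$

Define
$$\Psi(y)=\log\mathbb E\,e^{2y\cdot X-|X|^2}.$$
This function is radial and convex, with $\Psi(0)\le\Psi(y)\le|y|^2$. Hence $0\le\Psi'(r)\le C(1+r)$. The contribution of shell $k$ to $e^{\Psi(r)}$ is
$$T_k(r)=p_ke^{-r_k^2}\,{}_0F_1(;N;r_k^2r^2).$$
Standard Bessel estimates give
$$\log T_k(r)=\log p_k-r_k^2+2r_kr+O(\log(2+r_kr)),\qquad(\log T_k)'=2r_k+O(1/r). \tag{A.2}$$

The divergence in (3) equals $|x|^2-g_1*\Psi(x)$. Therefore
$$\ell=H+b\phi(|\cdot|^2),\qquad H=g_1*h,\qquad h(y)=\Psi(y)-\varepsilon|y|^2+c_0+\varepsilon N.$$

*End of the proof of Proposition 1:* The divergence tends to infinity with $|x|$, so $\nu>0$. If $\varepsilon\le0$, then $\ell\ge\Psi+c_0\to\infty$, so the support is bounded. If $\varepsilon>0$, bounded support would give $\Psi(r)=O(r)$ and $\ell\to-\infty$, contradicting (3). ∎

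From now on $0<\varepsilon<1$. By (3), $H(r_k)\le0$, $\inf H>-\infty$ and $\liminf_{r\to\infty}H(r)\ge0$. Convexity of $\Psi$ and of $g_1*\Psi$ gives
$$h\le H+N,\qquad H(r)\le\varepsilon(r-r_k)(r_{k+1}-r)\quad\text{on }[r_k,r_{k+1}]. \tag{A.3}$$

Completing the square gives
$$e^h=g_{1/\varepsilon}*Q,$$
where $Q$ is a constant times $e^{\varepsilon(1-\varepsilon)|x|^2}$ times the law of $X/\varepsilon$. Thus $Q$ lives on the spheres of radii
$$c_k=r_k/\varepsilon,\qquad k\ge1.$$
Writing $U_x$ for the closed unit ball at $x$, we have, for all $x$ and $y$,
$$Q(U_x)\le C\exp\{h(y)+\varepsilon(|x-y|+1)^2\}. \tag{A.4}$$

Let $\delta_k=\min_j|c_k-r_j|$ and $I_k=[c_k-\delta_k,c_k+\delta_k]$. The interior of $I_k$ contains no $r_j$.

**Lemma 1 (Covering).** There are constants $C_0,K_0,C$ with the following properties. Call $y$ *good* if $h(y)\ge-C_0$.

1. If $\Lambda\ge2$ and $h(y)\le\Lambda(1+|y-z|^2)$ for all $y$, then a good point lies within $C\sqrt{\log\Lambda}$ of $z$.
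2. The shells with $\operatorname{dist}(|y|,I_k)\ge K_0$ contribute at most $e^{-C_0}/2$ in total to $e^{h(y)}$.
3. Every $r\ge0$ is within $E(r)=C\sqrt{\log(2+r)}$ of some $I_k$.

*Proof:* If part 1 failed, then $H(z)\le1-C_0/2$, which is impossible for large $C_0$.

For part 2, take a maximal 1-separated subset of the spheres of $Q$ in question. If $x$ in this subset has radius $c_k$, apply (A.4) at the nearest point of the support of $X$, where $h\le N$. This gives $Q(U_x)\le Ce^{\varepsilon(\delta_k+1)^2}$. Since $|x-y|\ge\delta_k+K_0$, the ball $U_x$ contributes at most
$$Ce^{\varepsilon(\delta_k+1)^2-\varepsilon(|x-y|-1)^2}\le Ce^{-\varepsilon(K_0-2)|x-y|}.$$
The sum over $x$ tends to zero as $K_0\to\infty$, uniformly in $y$.

Part 3 follows from the first two, because $h(y)\le|y|^2+C$. ∎

## Appendix B: Comparison with Lattices

We use the variation-diminishing property [9]: Gaussian convolution does not increase the number of sign changes of a signed measure of polynomial growth on $\mathbb R$. For a positive measure $M$ on $\mathbb R$, write
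$$\mathcal TM=g_1*\log(g_{1/\varepsilon}*M).$$

**Lemma 2.** For each $A>0$ there is $d_*>0$ with the following property. Suppose that $\log(g_{1/\varepsilon}*M)$ is bounded and $0\le\mathcal TM\le A$. Then:

1. $M$ has positive mass in every open interval longer than $d_*$.
2. If $\mathcal TM(x_0)=A$, then $\mathcal TM(x)>0$ for $|x-x_0|<d_*/2$.

*Proof:* Let $L_d$ be counting measure on $d\mathbb Z$. The theta function $g_{1/\varepsilon}*L_d$ is even, $d$-periodic and strictly decreasing on $[0,d/2]$. So is $\mathcal TL_d$, by the maximum principle applied to its derivative.

The oscillation of $\mathcal TL_d$ is continuous in $d$. It tends to $0$ as $d\to0$ and to $\infty$ as $d\to\infty$. Let $d_*$ be the largest $d$ at which it equals $A$. Choose $w(d)>0$ so that the range of $\mathcal T(w(d)L_d)$ is centered at $A/2$. For $d>d_*$, this function exceeds $A$ at the atoms and is negative at the midpoints. Also $w(d)\to\infty$ as $d\to\infty$.

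Fix $d>d_*$. We construct a measure $\Lambda$ with finitely many atoms that has these same two properties and agrees with $w(d)L_d$ on a central interval as long as we wish.

Choose $D>d$ so large that $\mathcal T$ of a single atom of mass $w(D)$ exceeds $A$ at that atom. Outside the central interval, increase the spacing slowly from $d$ to $D$, and then keep it equal to $D$. Give each atom the mass $w$ of its local spacing. The strict inequalities have a uniform margin for spacings in $[d,D]$, so they persist if the change is slow enough.

Now truncate far out on both sides. This lowers $\mathcal T$, so the midpoints stay negative. Atoms in the part with spacing $D$ stay above $A$ by the choice of $D$. The finitely many other atoms do so if the truncation is distant enough. This defines $\Lambda$.

Suppose $\Lambda$ has $n$ atoms. Since $\mathcal T\Lambda\to-\infty$ at both ends, $\mathcal TM-\mathcal T\Lambda$ has at least $2n$ sign changes. By two uses of variation diminishing and the monotonicity of the logarithm, it has no more sign changes than $M-\Lambda$. That measure has at most $2n$, and at most $2n-2$ if $M$ has no mass between some two adjacent atoms of $\Lambda$. Translating $\Lambda$ and letting $d\downarrow d_*$ proves part 1.

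If part 2 fails, translate and reflect so that $\mathcal TM(x_0)=A$ and $\mathcal TM(x_1)=0$ with $0<x_0<x_1<d_*/2$. For $d$ close to $d_*$ and a long central interval, $\mathcal T\Lambda$ lies in $(0,A)$ at both points. The difference $\mathcal TM-\mathcal T\Lambda$ then has signs $-,+,-,+$ at $0,x_0,x_1,d/2$. This gives $2n+2$ sign changes, a contradiction. ∎

**Lemma 3.** If $H$ is bounded above, then $\sup_xQ(U_x)<\infty$ and $h(y)\to0$ as $|y|\to\infty$.

*Proof:* The first claim follows from (A.3) and (A.4). By Lemma 1, every point is within a fixed distance of a good point. Hence all balls of some fixed radius have $Q$-mass bounded below. It follows that $h$ is bounded and Lipschitz.

Let $y_n\to\infty$. Along a subsequence, $Q(y_ne_1+\cdot)$ converges vaguely. By rotation invariance, the limit is the product of a measure $M$ on the first axis and Lebesgue measure on the other axes. Then $H(y_n+\cdot)\to\mathcal TM$ locally uniformly. With $A=\limsup H$, we have $0\le\mathcal TM\le A$.

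Suppose $A>0$, and choose $y_n$ with $H(y_n)\to A$. By Lemma 2(2) and $H(r_k)\le0$, no $r_k$ lies within $d_*/2-o(1)$ of $y_n$. A limit taken along $y_n/\varepsilon$ therefore vanishes on an open interval of length $d_*/\varepsilon$. This contradicts Lemma 2(1).

So $H\to0$. Every limit $h_\infty$ of translates of $h$ to infinity is bounded and satisfies $g_1*h_\infty=0$. Hence $h_\infty=0$. ∎

## Appendix C: Exclusion of a Gaussian Tail

**Lemma 4.** $H$ is not bounded above.

*Proof:* Suppose it is, so that Lemma 3 applies. Since $h$ is bounded, $|H(ze_1)|\le Ce^{|z|^2}$ for complex $z$. Hence $\ell(\sqrt s)\prod_j(s+a_j)$ is entire of exponential type. It is not identically zero, because $\phi$ has a pole. Jensen's formula gives
$$\#\{k:r_k^2\le s\}=O(s). \tag{C.1}$$
We will contradict this. Fix $\omega_0\in(0,\varepsilon)$. Constants in Steps 1–4 may depend on $\omega_0$.

*Step 1: A smooth approximate solution.* Write $\phi(s)=\int_0^\infty e^{-us}d\mu(u)$, where $d\mu=\sum_j\lambda_je^{-a_ju}du$. Put
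$$\psi(y)=\int_0^{1/2}(1-u)^{-N}e^{-u|y|^2/(1-u)}d\mu(u).$$
By (A.1), $g_1*\psi(x)=\phi(|x|^2)+O(e^{-|x|^2/2})$ for $|x|\ge1$. Expanding the exponential gives
$$e^{-b\psi(y)}=1+\int_{(0,\infty)}e^{-w|y|^2}d\sigma(w)$$
for a finite signed measure $\sigma$. Define
$$W(x)=1+\int_{(0,\omega_0]}(1-w/\varepsilon)^{-N}e^{-\varepsilon w|x|^2/(\varepsilon-w)}d\sigma(w).$$
This function is bounded and tends to $1$. Change it on a compact set, keeping it radial, so that $W\ge1/2$. By (A.1), $G=g_{1/\varepsilon}*W$ satisfies
$$G(y)=1+\int_{(0,\omega_0]}e^{-w|y|^2}d\sigma(w)+O(e^{-\omega_0|y|^2}). \tag{C.2}$$
In particular, $\log G=-b\psi+O(e^{-\omega_0|y|^2})$. Set
$$f=Q-W\,dx,\quad V=g_{1/\varepsilon}*f,\quad v=V/G,\quad h_1=\log(1+v),\quad H_1=g_1*h_1.$$
Since $h_1=h-\log G$ is bounded and tends to zero, we have $v\to0$, $|h_1|\le C|v|$ and $|h_1-v|\le Cv^2$.

*Step 2: A quadratic inequality.* Let $e(x)=\exp\{-|x|^2/(1+1/\omega_0)\}$. By Step 1, $H_1=\ell+O(e)$ for $|x|\ge1$. Thus $|H_1|\le H_1+Ce$ everywhere, and $H_1(\varepsilon x)\le Ce(\varepsilon x)$ on the support of $Q$.

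Put $\tau=\varepsilon/(1-\varepsilon)$. Evaluate both inequalities at $\varepsilon x$ and multiply by $g_\tau(\varepsilon x-z)$. Integrate the first against $W\,dx$ and the second against $Q$. Since $W\ge1/2$, this gives
$$g_\tau*|H_1|(z)\le C\Big|\int g_\tau(\varepsilon x-z)H_1(\varepsilon x)\,df(x)\Big|+Ce^{-|z|^2/(\tau+1+1/\omega_0)}.$$
The identity
$$g_\tau(\varepsilon x-z)\,g_1(y-\varepsilon x)=\varepsilon^{-2N}g_{1+\tau}(y-z)\,g_{1/\varepsilon}(y+z/\tau-x)$$
then yields
$$g_\tau*|H_1|(z)\le C\int g_{1+\tau}(y-z)\,|v(y)\,v(y+z/\tau)|\,dy+Ce^{-|z|^2/(\tau+1+1/\omega_0)}. \tag{C.3}$$

*Step 3: Gaussian decay of $v$.* Fix a small $\delta>0$. For $0\le w\le\delta/4$, the function $y\mapsto g_{1+\delta}(x-y)e^{-w|y|^2}$ is a multiple of a translate of $g_t$, with $t\ge1+\delta/4$. Now $g_t=g_1*g_{t-1}$ and $g_{t-1}\le Cg_t$. Together with (C.2), this shows that
$$|g_{1+\delta}*V|(x)\le C\,g_{1+\delta}*|g_1*v|(x)+Ce^{-c|x|^2}. \tag{C.4}$$

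Suppose $|v|\le e^{-u}$ on $|y|\ge R$, where $u\ge1$. Let $K$ be a large constant depending on $\delta$. By (C.3) and $|h_1-v|\le Cv^2$,
$$\int_{U_z}|g_1*v|\le Ce^{-2u}\qquad\text{for }|z|\ge R+K\sqrt u.$$
By (C.4), $|g_{1+\delta}*V|\le Ce^{-2u}$ beyond radius $R+2K\sqrt u$.

Fix $y$ with $|y|\ge R+3K\sqrt u$. The function $t\mapsto g_t*f(y)$ is holomorphic and bounded by a constant on the rectangle
$$\delta\le\Re t\le\varepsilon^{-1}+1+2\delta,\qquad|\Im t|\le1/\delta.$$
On the right side it equals $g_{\delta+i\Im t}*(g_{1+\delta}*V)(y)$, which is $O(e^{-2u})$. As $\delta\to0$, the harmonic measure of that side at $t=1/\varepsilon$ tends to $1/(1+\varepsilon)$, which exceeds $1/2$. For small $\delta$ and large $u$, the two-constants theorem therefore gives
$$|v(y)|\le e^{-(1+c)u}.$$
Since $v\to0$, we can start and iterate this implication. We obtain $u_j=(1+c)^ju_0$ and $R_j\le R_0+C\sqrt{u_j}$. Hence $|v(y)|\le Ce^{-c|y|^2}$.

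*Step 4: Analytic continuation.* Let $\omega\in(0,\infty]$ be the supremum of the $\omega'$ with $V=O(e^{-\omega'|y|^2})$. Put $\eta=\min(2\omega,\omega_0)$. For a function or measure $F$, write $\widehat F(w)=\int e^{w|x|^2}F(dx)$.

Insert $|y|^2+|y+z/\tau|^2\ge2|y+z/(2\tau)|^2$ into (C.3). For every $\eta'<\eta$, this gives
$$g_\tau*|H_1|(z)\le Ce^{-|z|^2/(\tau+1+1/\eta')}.$$
Integrating against Gaussians and using (A.1), we find that $\widehat H_1$ converges absolutely on $\Re w<\eta/(1+\eta)$. Also by (A.1),
$$\widehat h_1(w)=(1+w)^{-N}\widehat H_1\big(w/(1+w)\big).$$
So $\widehat h_1$ is holomorphic on the union $\mathcal R$ of the left half-plane and the open disc with diameter $(-1,\eta)$. The same holds for $\widehat v$, since $|h_1-v|\le Cv^2$. The set $\mathcal R$ is preserved by shifts to the left, so by (C.2) it holds for $\widehat V$ too.

On the other hand,
$$\widehat V(w)=(1-w/\varepsilon)^{-N}\widehat f\big(\varepsilon w/(\varepsilon-w)\big), \tag{C.5}$$
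and $\widehat f$ is holomorphic on the left half-plane. Thus $\widehat V$ is holomorphic outside the closed disc with diameter $[0,\varepsilon]$, and it vanishes at infinity.

A point $x+iy$ of that disc outside $\mathcal R$ satisfies $(1+x)(\eta-x)\le y^2\le x(\varepsilon-x)$. Hence
$$x\ge\eta/(1+\varepsilon-\eta). \tag{C.6}$$
Up to a constant, $\widehat V(-w)$ is the Laplace transform of $t^{N-1}V(\sqrt t)$. Inverting it along a contour around these points gives
$$\omega\ge\eta/(1+\varepsilon-\eta)>\eta/2.$$
Therefore $\eta=\omega_0$. The right side of (C.6) tends to $\varepsilon$ as $\omega_0\uparrow\varepsilon$. So by (C.5), $\widehat f$ continues across a segment $i[-\Omega,\Omega]$, where $\Omega\to\infty$ as $\omega_0\uparrow\varepsilon$.

*Step 5: Too many radii.* Take a nonzero real Schwartz function $k_0$ with spectrum in $[-\frac12,\frac12]$. Choose $J$ so that $k(s)=(J^2-s^2)k_0(s)^2$ has positive integral. By Fourier inversion and the Riemann–Lebesgue lemma,
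$$\int k\big(\Omega(|x|^2-s)\big)\,df(x)\to0\qquad(s\to\infty).$$
The same integral against $W\,dx$ is asymptotic to a positive multiple of $s^{N-1}$. So the integral against $Q$ is eventually positive.

Since $k\le0$ outside $[-J,J]$, every large $s$ is within $J/\Omega$ of some $c_j^2$. As $\Omega$ is arbitrary, this contradicts (C.1). ∎

## Appendix D: Proof of Theorem 1

*Step 1: Long gaps exist.* We claim that $\limsup H(r)/r>0$. Otherwise, let $y_n$ maximize $H(r)/(n+r)$, and put $A=H(y_n)$. By Lemma 4, $A\to\infty$ as $n\to\infty$. Also $A=o(y_n)$ and
$$H(r)\le A\max(1,r/y_n).$$

By (A.3), $y_n$ lies in a gap between radii of length at least $2\sqrt{A/\varepsilon}$. Put $D=\varepsilon^{-3/2}\sqrt A$. There is a point $z$ at distance at least $D$ from the support of $Q$, with $\big||z|-y_n/\varepsilon\big|\le D$. Lemma 1 gives a good point $y$ within $C\sqrt{\log A}$ of $z$. However, (A.4) gives
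$$Q(U_x)\le C\exp\{A/\varepsilon+(A/y_n)(D+|x-z|)\}.$$
Summing over a net of the support yields
$$h(y)\le A/\varepsilon-(1-o(1))A/\varepsilon^2\to-\infty,$$
a contradiction. By the claim and (A.3),
$$r_{k+1}-r_k\ge c\sqrt{r_k}\quad\text{for infinitely many }k. \tag{D.1}$$

*Step 2: Gaps propagate.* Put
$$\theta_*=\limsup_k\frac{r_{k+1}-r_k}{r_{k+1}+r_k}.$$
Let $E=E(r_{k+1})$, and suppose $r_{k+1}-r_k>4E$. Apply Lemma 1(3) at $r_{k+1}-2E$. It gives an interval $I_j\subset[r_k,r_{k+1}]$ that reaches $r_{k+1}-3E$. Necessarily $j\le k$, so
$$r_{k+1}-3E\le2c_j-r_k\le(2/\varepsilon-1)r_k.$$
Hence $\theta_*\le1-\varepsilon$.

Call an interval $(x(1-\theta),x(1+\theta))$ that contains no $r_j$ a *hole* of center $x$ and width $\theta$. Given a hole, put
$$x_\pm=x(1\pm\theta)/\varepsilon,\qquad r=x_-(1+\theta)=x_+(1-\theta).$$
No $c_j$ lies in $(x_-,x_+)$, and some $I_j$ comes within $E(r)$ of $r$. So for one choice of sign there is a hole of center $x_\pm$ and width $\theta-E(r)/x_\pm$, provided this is positive.

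Iterate this, starting with $\theta\le\theta_1<1-\varepsilon$. The centers grow by factors between $(1-\theta_1)/\varepsilon>1$ and $2/\varepsilon$. The total loss of width is therefore at most
$$C(\theta_1)E(x)/x. \tag{D.2}$$
Starting from (D.1), we get $\theta_*>0$. Starting from holes of width near $\theta_*$, we get more. For every $\theta<\theta_*$ and all large $R$, there is a hole of width $\theta$ centered in $[R,2R/\varepsilon]$.

*Step 3: Scaling limits are geometric.* Let $\Sigma\subset(0,\infty)$ be any local Hausdorff limit of the sets $\{r_k/R_n\}_k$, where $R_n\to\infty$. It has three properties.

- All its holes have width at most $\theta_*$.
- It has holes of width $\theta_*$, which we call *widest gaps*, arbitrarily near zero.
- Every $r>0$ lies in a closed interval that is centered in $\Sigma/\varepsilon$ and whose interior misses $\Sigma$.

Take a widest gap and define $x_\pm,r$ as in Step 2. A point just below $r$ cannot be covered from a center at least $x_+$, since that would give a hole of width greater than $\theta_*$. It is therefore covered from a center at most $x_-$. Letting the point increase to $r$ shows that $x_-$ is the center of a widest gap. The same holds for $x_+$, and these two gaps are adjacent.

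Put $q=(1+\theta_*)/(1-\theta_*)$. A run of adjacent widest gaps covering $[a,a']$ thus produces a run covering
$$[(1-\theta_*)a/\varepsilon,\ (1+\theta_*)a'/\varepsilon].$$
The ratio of the end points is multiplied by $q$. After a bounded number of steps it exceeds $1/\varepsilon$, and from then on each run overlaps the next. Since we may start arbitrarily near zero,
$$\Sigma=\{aq^j:j\in\mathbb Z\}\quad\text{for some }a>0.$$
Each point of $\Sigma/\varepsilon$ is the center of a gap, so $q^m(1+q)=2/\varepsilon$ for an integer $m$. Since $q\le2/\varepsilon-1$, we have $m\ge0$. This proves (4).

*Step 4: Radii do not cluster.* The number $\varepsilon$ lies strictly between $q^{-m-1}$ and $q^{-m}$. By Step 3, there is $\kappa>0$ such that, for large $k$, no radius lies within $4\kappa r_k$ of $\varepsilon r_k$.

Let $|r-r_k|\le\kappa r_k$, and condition on $Y=re_1$. Then
$$h'(r)=2\,\mathbb E[X_1\mid Y]-2\varepsilon r,\qquad h''(r)=4\operatorname{Var}(X_1\mid Y)-2\varepsilon.$$
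On a shell of radius $r_j\ge\varepsilon r_k$, the direction $u$ of $X$ has density proportional to $e^{2rr_ju_1}$. So it concentrates at $e_1$, uniformly in $j$. Hence $|X_1-\varepsilon r_k|\ge3\kappa r_k$ with conditional probability $1-o(1)$. Consequently,
$$|h'(r)|\le2\kappa r_k\quad\Longrightarrow\quad h''(r)\ge cr_k^2.$$
So there is a point $y_k$ in this range such that, within the range, $h'\le-2\kappa r_k$ to the left of $y_k-1$ and $h'\ge2\kappa r_k$ to the right of $y_k+1$.

Since $|h'(r)|\le C(1+r)$, Gaussian averaging gives $|H'(r)|\ge\kappa r_k$ whenever $|r-r_k|\le\kappa r_k/2$ and $|r-y_k|\ge K$, for a large constant $K$. The first two derivatives of $\phi(r^2)$ tend to zero. So every zero of $\ell$ within $\kappa r_k/2$ of $r_k$ is within $K$ of $y_k$.

Across the cylinder $|y_1-y_k|\le2$, $|y-y_1e_1|\le1$, the derivative $\partial_1\Psi$ increases by at least $\kappa r_k$. Since $\partial_1^2\Psi\ge0$ everywhere,
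$$H''+2\varepsilon=g_1*\partial_1^2\Psi\ge cr_k\qquad\text{on }|r-y_k|\le K.$$
Thus $\ell$ is strictly convex there and, being nonnegative, has only one zero. With Step 3, this gives $r_{k+1}/r_k\to q$.

*Step 5: The asymptotic formulas.* For large $k$, $I_k$ is now the only interval $I_j$ that meets $(r_{k+m},r_{k+m+1})$. Applying Lemma 1(3) near both ends of this gap gives
$$\varepsilon(r_{k+m}+r_{k+m+1})=2r_k+O(\sqrt k).$$
The characteristic equation $\varepsilon z^m(1+z)=2$ has the simple root $q$. By the triangle inequality, all other roots have modulus greater than $q$. Since every root lies outside the unit disc, summing over future indices gives a particular solution of size $O(\sqrt k)$. The remaining homogeneous solution grows like $q^{k+o(k)}$, so it equals $C_*q^k$. This proves (5).

By (A.3), $\log T_k(r_{k+m})\le\varepsilon r_{k+m}^2+C$. For the reverse bound, choose a good point $y$ with $K_0\le|y|-r_{k+m}\le C\sqrt k$. By Lemma 1(2), shell $k$ supplies at least half of $e^{h(y)}$. Hence $\log T_k(|y|)\ge\varepsilon|y|^2-C$. By (A.2),
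$$\log p_k=\varepsilon r_{k+m}^2-2r_kr_{k+m}+r_k^2+O(r_k\sqrt k).$$
With (4) and (5), this proves (6). ∎

For later use, it also gives, for $r_{k+m}\le r\le r_{k+m+1}$,
$$\log T_k(r)-\varepsilon r^2=\varepsilon(r-r_{k+m})(r_{k+m+1}-r)+O(r_k\sqrt k). \tag{D.3}$$

## Appendix E: Proof of Theorem 2

*Upper bound.* Condition $P^\star$ on its first $K$ shells, and let $t=\sum_{k>K}p_k$. The new input is feasible, and its distortion is larger by a factor of at most $1/(1-t)$.

To bound the loss of information, reveal to the receiver whether $X$ lies in the first $K$ shells, and use $I(X;Y)\le\mathbb E|X|^2$ on the remainder. The loss is at most
$$-t\log t-(1-t)\log(1-t)+\sum_{k>K}p_kr_k^2.$$
By Theorem 1, the total loss is at most $\exp(-cq^{2K})$.

*Lower bound.* For feasible $P$ with finite distortion, (3) and Pinsker's inequality give
$$\mathcal F[P^\star]-\mathcal F[P]=\int\ell\,dP+\nu(B-\mathbb E_P|X|^2)+D(P_Y\|P_Y^\star)\ge\tfrac12\|P_Y-P_Y^\star\|_1^2.$$
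If the levels of $P$ are $s_1',\dots,s_K'$, put
$$f(x)=\prod_{j=1}^K\big(e^{-|x|^2/4K}-e^{-s_j'/4K}\big)^2.$$
This is a combination of the functions $e^{-u|x|^2}$ with $0\le u\le1/2$, and its coefficients have absolute sum at most $4^K$. By (A.1), $f=g_1*F$ with $|F|\le2^N4^K$. Since $\int f\,dP=0$,
$$\|P_Y-P_Y^\star\|_1\ge2^{-N}4^{-K}\int f\,dP^\star.$$

The $K+1$ numbers $e^{-s_k/4K}$, $k\le K+1$, are separated by at least $(c/K)e^{-s_{K+1}/4K}$. One of them is at least half this far from every $e^{-s_j'/4K}$. Hence
$$\int f\,dP^\star\ge(c/K)^{2K}e^{-s_{K+1}/2}\min_{k\le K+1}p_k\ge\exp(-Cq^{2K}).$$

For $b=0$, the optimal power has a positive density on $[1,2]$. At least half of this interval is at distance $1/(4K)$ or more from every $s_j'$. So $\int f\,dP^\star\ge c(c/K^2)^{2K}$, which gives the last claim. ∎

## Appendix F: Proof of Theorem 3

### A. No Prior Information

Absorb $\lambda$ into $b$. We use two classical rules [9]. The moment sequence of a signed measure on $(0,\infty)$ has no more sign changes than the measure. A convergent Laurent series with finitely many negative powers has no more sign changes on $(0,\infty)$ than its coefficients.

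Put $K(z)={}_0F_1(;N;z)$, $w_k=p_ke^{-s_k}$ and
$$M(t)=\sum_{k\le n}w_kK(s_kt).$$
Let $\ell_n(s)$ be $\ell$ as a function of $s=|x|^2$, with $\Psi(y)$ replaced by $\log M(|y|^2)$. We claim that $\ell_n'$ has at most $2n$ sign changes.

Since $N\ge2$, the function
$$\psi(t)=\int_0^\infty(1+w)^{N-2}e^{-tw}dw$$
is a polynomial in $1/t$ with nonnegative coefficients. By (A.1), $\mathbb E[\psi(|Y|^2)\mid|X|^2=s]=(1-e^{-s})/s$. Put $\eta=M'/M-\varepsilon+b\psi'$. Given $s$, the variable $|Y|^2$ is a Poisson mixture of Gamma variables. Differentiating that mixture and integrating by parts gives
$$e^s\ell_n'(s)=-\frac b{s^2}-\frac bs+\sum_{j\ge0}\frac{s^j}{j!\,(N+j)!}\int_0^\infty\eta(t)\,t^{N+j}e^{-t}dt. \tag{F.1}$$

Comparing power series shows that
$$\partial_tK(st)=s^{1-N}\int_0^sK(ut)u^{N-1}du,$$
$$\frac{K(st)-1}{t}=\int_0^sK(ut)u^{N-1}\Big(\int_u^sv^{-N}dv\Big)du.$$
Iterating the second identity gives
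$$-b\psi'M=\Pi(1/t)+\int_0^{s_n}K(ut)u^{N-1}\chi(u)\,du.$$
Here $\Pi$ is a nonzero polynomial with nonnegative coefficients and no constant term, and $\chi$ is nonnegative and nonincreasing. Therefore $M\eta=-\Pi(1/t)+\int K(ut)\,d\omega(u)$, where
$$\omega=-\varepsilon\sum_{k\le n}w_k\delta_{s_k}+u^{N-1}\Big(\sum_{k\le n:\ s_k>u}w_ks_k^{1-N}-\chi(u)\Big)du.$$

The bracket is nondecreasing on each of the $n$ intervals into which the atoms divide $(0,s_n)$. So $\omega$ has at most $n$ positive blocks, and it ends with a negative atom. Its moments have at most $2n$ sign changes and are eventually negative.

The Laurent coefficients of $M\eta$ begin and end negative. Their number of sign changes is even and at most $2n+1$, hence at most $2n$. So $\eta$ has at most $2n$ sign changes. Since $\eta\to-\varepsilon$, the same argument applies to (F.1) and proves the claim.

Now $\ell_n\le\ell=0$ at every level. By (D.3), $\ell_n>0$ at radius $c_k$ for $k_0\le k\le n$, where $k_0$ does not depend on $n$. For large $n$, $\ell_n$ is also positive somewhere in each of the finitely many earlier gaps, because $\ell_n\uparrow\ell$. Finally, $\ell_n\to\infty$ at zero. So $\ell_n$ has at least $n+m$ separated local minima. This gives $2(n+m)-1\le2n$, and hence $m=0$. ∎

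### B. Weak Prior Information

Let all $a_j\to0$. By semicontinuity and uniqueness, the optimizers converge weakly to the optimizer $P_0$ without prior information. Hence $g_1*\Psi$ converges locally uniformly.

Any two levels of $P_0$ are limits of levels of the perturbed inputs. The equations $\ell=0$ at those levels show that $\varepsilon$ and $c_0$ converge. So the supports are eventually infinite, $\ell$ converges locally uniformly away from zero, and the constants in Lemma 1 and (D.2) are uniform.

Choose $\theta$ strictly between the values of $\theta_*$ that correspond to $m=1$ and $m=0$ at the limiting $\varepsilon$. By part 1 and (D.3), the limiting $\ell$ is positive on closed intervals of width $\theta$ arbitrarily far out. Each such interval is a hole of the perturbed input once the $a_j$ are small. Choose one so far out that the loss (D.2) is negligible. The perturbed $\theta_*$ then exceeds its value for every $m\ge1$, so $m=0$. ∎

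### C. Every Positive Index Occurs

We construct an input and a loss that satisfy (3). Fix $m\ge1$. Take $q$ large, put $\varepsilon=2/(q^m(1+q))$, and then take $R$ large in terms of $q$. In this part, $O(\cdot)$ is uniform in $q$ and $R$, and $C_q$ is independent of $R$.

Consider sequences $(\rho_k,d_k)_{k\ge1}$ with $|\rho_k|\le q^{-1/2}$ and $|d_k|\le\sqrt R$. They form a compact convex set in the product topology. Put
$$r_k=Rq^{k-1}(1+\rho_k),\qquad y_k=r_{k+m+1}+d_k,\qquad y_0=0.$$
Then $\varepsilon y_k=(2+O(q^{-1/2}))r_k$. Choose $p_k$ so that $T_k(y_k)=T_{k+1}(y_k)$. By (A.2), these weights can be normalized to a law of finite power, and
$$\Psi'(r)=2r_k+O(1/r)\qquad\text{for }y_{k-1}+1\le r\le y_k-1. \tag{F.2}$$

With positive parameters $\kappa_j,\alpha_j$, define
$$\ell(r)=g_1*\Psi(r)-\Psi(0)-\varepsilon r^2+\frac{R^2}q-\sum_{j=1}^{m+1}\frac{4\kappa_jr_1\alpha_jr^2}{r^2+\alpha_j^2}.$$
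This has the form (3), with $\gamma=b=1$, $\nu=1-\varepsilon$, $a_j=\alpha_j^2$ and $\lambda_j=4\kappa_jr_1\alpha_j^3$.

*The first $m+1$ radii.* On $[r_1/10,10r_{m+1}]$, (F.2) gives
$$\frac{\ell(r)}{2r_1r}=1-\sum_j\kappa_j\operatorname{sech}\log\frac r{\alpha_j}+O(1/q).$$
The error is independent of $\kappa_j$ and $\alpha_j$, and the bound also holds for its first two derivatives in $\log r$.

The function $1-\operatorname{sech}$ has a single nondegenerate minimum, and distinct summands interact by $O(1/q)$. The inverse function theorem therefore gives $\kappa_j=1+O(1/q)$ and $\alpha_j=r_j(1+O(1/q))$ for which $\ell$ has double zeros at $r_1,\dots,r_{m+1}$ and is otherwise positive on this range. These parameters depend continuously on the sequences. The bound $g_1*\Psi(r)-\Psi(0)\ge2r_1r-O(\log R)$ shows that $\ell>0$ also on $[0,r_1/10]$ and on $[10r_{m+1},0.7y_1]$.

*The remaining radii.* For $r\ge0.7y_1$ with $y_{k-1}+C_q\le r\le y_k-C_q$, (F.2) gives
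$$|\ell'(r)-2r_k+2\varepsilon r|\le r_k/10. \tag{F.3}$$
Within $C_q$ of $y_k$, $\ell$ is strictly convex, by the cylinder estimate in Step 4 of Appendix D. It therefore has a unique minimum $z_k$ there, which depends continuously on the sequences. By (F.3), if $\ell(z_k)=0$ for all $k$, then $\ell\ge0$ everywhere.

Define $e_k$ by
$$\frac{\ell(r_{k+m+1})-\ell(r_{k+m})}{r_{k+m+1}-r_{k+m}}=2r_k-\varepsilon(r_{k+m}+r_{k+m+1})+e_k.$$
By (F.2) and convexity, $g_1*\Psi$ contributes at most $C_q\sqrt R$ to $|e_k|$. The loss contributes $O(R/q)$. Hence $e_k=O(R/q)$.

Map $(\rho_k,d_k)$ to $(\tilde\rho_k,\,y_k-z_k)$, where $\tilde\rho$ is the solution tending to zero of
$$\tilde\rho_k=\frac{\tilde\rho_{k+m}+q\tilde\rho_{k+m+1}}{1+q}-\frac{e_k}{2Rq^{k-1}}.$$
Iterating this equation gives a uniformly convergent series, with $\tilde\rho_k=O(1/q)$. The map is therefore continuous and sends the compact convex set into itself. By the Schauder–Tychonoff theorem, it has a fixed point.

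At the fixed point, $z_k=r_{k+m+1}$ and $\ell(r_{k+m+1})=\ell(r_{k+m})$ for every $k$. Since $\ell(r_{m+1})=0$, the function $\ell$ vanishes at all radii and is nonnegative. By Proposition 1, the input is optimal for $B=\sum_kp_kr_k^2$. Its ratio is $q$, so its index is $m$. ∎
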